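# The Exact Detection Boundary for a Single-Index Interaction in the Functional Linear Model with Normal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how strong a single-index interaction between a functional predictor and a covariate vector must be before it can be detected. The interaction is the product of an unknown combination of $p$ functional features and an unknown smooth function of an unknown index of $d$ covariates. We assume normal errors, fully observed sub-Gaussian curves that are independent of the covariates, a regular covariate distribution, and a link of Sobolev smoothness at least two on the quantile scale. Both $p$ and $d$ may grow as fast as $n^{1/4}$. One formula gives the minimax detection boundary, including its constant, over this whole range. It is attained by a weighted largest root test that does not use the smoothness or the error variance, and whose level is guaranteed in finite samples when the basis is fixed. When $d\log n$ is small relative to both $p$ and the effective dimension of the link, the boundary is a random matrix phase transition, and knowing the index would not lower it. Under eigenvalue decay and spacing conditions, using estimated principal components leaves the boundary unchanged.

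**Keywords:** Functional data analysis; Interactions; Largest root test; Minimax testing; Principal components; Single index models.

## 1 Introduction

This paper concerns regression of a scalar response on a curve $X$ and a covariate vector $Z$ when the effect of the curve may change with $Z$. Li, Wang and Carroll (2010) proposed a parsimonious model for such a change, the product $S(\theta^TZ)\int\alpha_2X$, where $\alpha_2$ lies in the span of $p$ basis functions. They developed estimation theory for a fixed, nonzero interaction. Their main empirical finding concerned a prior question, whether the interaction exists at all. For this they used a bootstrap likelihood ratio test with normal errors, obtained a p-value of 0.044, and left further work on testing to the future.

The testing problem is nonstandard, because both $\theta$ and $\alpha_2$ disappear under the null hypothesis. Tests for related interactions go back to Tukey (1949) and Johnson and Graybill (1972); see also Maity et al. (2009) and, for functional predictors, Gansou et al. (2026). Optimality theory is available for separate parts of the problem. Hilgert, Mas and Verzelen (2013) found minimax rates for testing a functional main effect. Lavergne and Patilea (2008) and Lin, Zhao and Liu (2018) studied rates against single-index alternatives. Ermakov (1990) found the exact constant for one smooth signal, and Gayraud and Ingster (2012) did so for sparse additive signals. We know of no sharp result for the product of an unknown functional direction and an unknown ridge function.

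We obtain the exact boundary for this product, given in (3) below. Our setting has normal errors and fully observed curves independent of $Z$, with $p$ and $d=\dim Z$ at most $n^{1/4}$; the remaining conditions are in Sections 2 and 3.3. The costs of the unknown index and the unknown functional direction combine in an unexpected way. Suppose, for example, that $d$ is fixed. If $p$ is also fixed, the search over $\theta$ contributes a logarithmic factor to the boundary. If $p/\log n\to\infty$, the search costs nothing, even in the constant, and the boundary is a phase transition of the type found by Baik, Ben Arous and Péché (2005).

We treat two kinds of features. In Section 3 the basis is fixed, and we give the test and the matching lower bound. In Section 4 the basis consists of estimated principal components. Li et al. (2010) showed that estimating the components inflates the variance of parameter estimates. We show that, under conditions on the eigenvalues, it does not change the detection boundary.

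The main tool is Theorem 1, a finite-sample tail bound for the largest root of a weighted Wishart matrix together with a matching power statement. It places no restriction on the aspect ratio of the matrix. Its proof uses the comparison of Gordon (1985), in the exponential form used by Stojnic (2013), and a weighted version of the bidiagonalization in Silverstein (1985).

Much is known about a single spiked matrix with proportional dimensions. This includes detection thresholds (Onatski, Moreira and Hallin, 2013; Perry et al., 2018), optimal weights for a known variance profile (Hong et al., 2023), limiting mutual information (Miolane, 2017; Behne and Reeves, 2022) and large deviations (Husson and McKenna, 2024). Here we must handle many matrices at once, arbitrary aspect ratios, and the worst signal in a smoothness class.

Section 5 gives explicit forms of the boundary, Section 6 concludes, and the Appendix contains all proofs.

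## 2 Model and Data Structure

We observe $n$ independent copies of $(Y,X,Z)$, with $X\in L^2(\mathcal T)$, $Z\in\mathbb R^d$ and

$$Y=\beta_0+\beta^TZ+\langle\alpha_1,X\rangle+S(\theta^TZ)\langle\alpha_2,X\rangle+\sigma\varepsilon. \tag{1}$$

Here $\varepsilon$ is standard normal and independent of $(X,Z)$. The slopes $\alpha_1,\alpha_2$ lie in the span of orthonormal functions $\psi_1,\dots,\psi_p$, and the scores are $\xi_j=\langle\psi_j,X\rangle$. We normalize by $|\theta|=1$ and $\operatorname{var}\langle\alpha_2,X\rangle=1$. The second convention differs from that of Li et al. (2010), who fix $\|\alpha_2\|$; it makes $S$ an effect per standard deviation.

Smoothness is measured on the quantile scale of the index. Let $F_\theta$ be the distribution function of $\theta^TZ$ and let $\phi_k(t)=\sqrt2\cos(\pi kt)$. We assume

$$S(u)=\sum_{k\ge1}S_k\phi_k\{F_\theta(u)\},\qquad \sum_{k\ge1}(\pi k)^{2s}S_k^2\le R^2. \tag{2}$$

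Then $ES(\theta^TZ)=0$, and the interaction term has variance $\Delta^2=\sum_kS_k^2$. The null hypothesis is $H_0:\Delta=0$. We write $\mathcal A(r)$ for the set of parameter values that satisfy (2) and have $\Delta\ge r$.

Define

$$g(x)=-x-\log(1-x)\quad(x<1),\qquad J_s(A)=\int_0^1g\{A(1-y^{2s})\}\,dy.$$

The detection boundary will be shown to be

$$\boxed{\;\rho_n^2=\inf_{K\ge2,\ 0<q,A<1}\left[\frac{R^2}{(\pi K)^{2s}}+\frac{\sigma^2}{n}\cdot\frac{2(d-1)\log K+p\,g(q)+KJ_s(A)}{qA}\right].\;} \tag{3}$$

The three terms in the numerator are the costs of the index, the functional direction and the link. Under (C3) below,

$$\rho_n^2\asymp\left(\frac{p+d\log n}{n^2}\right)^{2s/(4s+1)}+\frac{\{(d\log n)(p+d\log n)\}^{1/2}}{n}. \tag{4}$$

Throughout, $K_n=\rho_n^{-1/s}$ is the effective dimension of the link and $L=(d-1)\log K_n$.

## 3 Testing With Fixed Basis Functions

### 3.1 A Weighted Largest Root

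Take weights $\gamma_1,\dots,\gamma_K\in[0,1)$, not all zero, and a number $\ell>0$. Let $b>0$ solve

$$b-p\log(1+b/p)=2\ell+\sum_kg(\gamma_k). \tag{5}$$

For a $p\times K$ matrix $\mathbf Y$, put

$$T(\mathbf Y)=\lambda_{\max}\left\{\mathbf Y\operatorname{diag}\left(\frac{\gamma_k}{b+p\gamma_k}\right)\mathbf Y^T\right\}-1-\frac1b\sum_k\gamma_k .$$

Let $G$ denote a $p\times K$ matrix of independent standard normal variables.

**THEOREM 1**

*(a) For all $p,K,\gamma$ and $\ell$, we have $P\{T(G)\ge0\}\le e^{-\ell}$.*

*(b) Let $K\to\infty$ and $\ell\to\infty$, with $p\geq1$ arbitrary. Suppose that $\sum\gamma_k^2\ge cK\max\gamma_k^2$ and $\ell\ge\tau\sum\gamma_k^2$ for fixed $c,\tau>0$. If $|a|=1$ and $\sum\gamma_kx_k^2\ge(1+\tau)b$, then $P\{T(ax^T+G)\ge0\}\to1$.*

The condition in (b) is linear in the $x_k^2$, although the statistic is an eigenvalue. For this reason one set of weights can serve a whole Sobolev ellipsoid.

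### 3.2 The Test

Fix a level $\eta\in(0,1)$ and let $y$ be the response vector.

**Step 1 (Main effects).** Standardize the scores linearly to obtain $\hat\xi_i\in\mathbb R^p$ with $n^{-1}\sum\hat\xi_i\hat\xi_i^T=I$. If the score matrix has rank below $p$, complete its columns arbitrarily. Let $\mathsf P$ be the projection in $\mathbb R^n$ onto the span of the constant, the score columns and the covariate columns. Let $\bar\sigma^2$ be $|(I-\mathsf P)y|^2$ divided by the $\eta/2$ quantile of $\chi^2_{n-\operatorname{rank}\mathsf P}$.

**Step 2 (Interaction matrices).** For a trial direction $\theta'$, let $\hat U_i$ be the rank of $\theta'^TZ_i$ divided by $n$. Let $\Phi$ be the $n\times pK$ matrix with entries $\hat\xi_{ij}\phi_k(\hat U_i)$. Take a polar decomposition

$$n^{-1/2}(I-\mathsf P)\Phi=O\hat\Sigma^{1/2},$$

where $O$ has orthonormal columns in the range of $I-\mathsf P$. Arrange $O^Ty/\bar\sigma$ as a $p\times K$ matrix $\mathbf Y_{\theta',K}$.

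**Step 3 (Search).** Let $K$ and $A$ range over geometric grids of ratio $1+1/\log n$ in $[2,n^{1/4}]$ and $[1/n,1)$. Round $K$ to an integer, and omit it if $pK>n-\operatorname{rank}\mathsf P$. Let $s'$ range over the multiples of $1/\log n$ in $[2,\log n]$, and $\tau$ over $\{1/j:1\le j\le\log n\}$. Let $N_0$ be the number of these quadruples.

For each $K$, let $\theta'$ range over a $(K\log^2n)^{-1}$-net of the unit sphere, of size $N_K\le2d(1+2K\log^2n)^{d-1}$. Use

$$\gamma_k=A\{1-(k/K)^{2s'}\},\qquad \ell=\log(2N_0N_K/\eta)+\tau\sum_k\gamma_k^2 .$$

Reject $H_0$ if $T(\mathbf Y_{\theta',K})\ge0$ for at least one choice.

### 3.3 Asymptotic Theory

The dimensions and the law of $(X,Z)$ may depend on $n$, but the constants below may not.

**Assumption (C1)** $X$ is independent of $Z$, $EX=0$, $E\|X\|^2<\infty$, and the scores have a nonsingular covariance matrix. For every $v$, the sub-Gaussian norm of $\langle v,X\rangle$ is at most $C$ times its standard deviation.

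**Assumption (C2)** $EZ=0$. For every unit vector $\theta$, the sub-exponential norm and the density of $\theta^TZ$ are at most $C$.

**Assumption (C3)** The numbers $s\ge2$, $R>0$ and $\sigma>0$ are fixed, $1\le p\le n^{1/4}$ and $2\le d\le n^{1/4}$.

**Assumption (C4)** The densities of the one- and two-dimensional orthogonal projections of $Z$ have uniformly bounded derivatives of each order. The one-dimensional densities are uniformly bounded away from zero on each compact interval.

Condition (C4) is used only for lower bounds. Conditions (C2) and (C4) hold if $Z$ is standard normal, and remain true after adding any independent centered vector with uniformly sub-exponential projections.

**THEOREM 2** *(Level and power) Under $H_0$, for every design, the test rejects with conditional probability at most $\eta$. If (C1)–(C3) hold and $\eta=1/\log n$, then for every $\epsilon>0$ its power tends to one uniformly over $\mathcal A\{(1+\epsilon)\rho_n\}$.*

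**THEOREM 3** *(Lower bound) Under (C1)–(C4), for every $\epsilon\in(0,1)$,*

$$\inf_{\text{tests}}\Big[\sup_{H_0}P(\text{reject})+\sup_{\mathcal A\{(1-\epsilon)\rho_n\}}P(\text{accept})\Big]\to1 .$$

*This remains true when the main effects, $\sigma$, $s$, $R$ and the law of $(X,Z)$ are known.*

**Remark:** The test uses none of the quantities listed in the last sentence, so adapting to them does not move the boundary. The weights $\gamma_k$ have the form found by Ermakov (1990). They enter the largest root through the transformation $\gamma_k/(b+p\gamma_k)$, which offsets the noise introduced by maximizing over the functional direction.

## 4 Testing With Principal Components

### 4.1 Background

Now let $\psi_j$ be the unknown eigenfunctions of $\Gamma=E(X\otimes X)$, with eigenvalues $\omega_1\ge\omega_2\ge\cdots$. Let $(\hat\omega_j,\hat\psi_j)$ be the eigenpairs of $\hat\Gamma=n^{-1}\sum X_i\otimes X_i$.

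We make two changes in Step 1. We take $\hat\xi_{ij}=\hat\omega_j^{-1/2}\langle\hat\psi_j,X_i\rangle$ for $j\le p$. In forming $\mathsf P$, we use the first $m=\lceil n^{1/2}\log n\rceil$ sample components. The sample is not split.

### 4.2 Asymptotic Results With Estimated Components

**Assumption (C5)** We have $\omega_j\le Cj^{-2}$ for all $j$, $\sum_{j>p}\omega_j\le Cp\,\omega_p$, and $\omega_p-\omega_{p+1}\ge c\,\omega_p/p$.

This holds for $\omega_j=j^{-r}$ with $r\ge2$ and for geometric eigenvalues. Put $\hat a=n^{-1}\sum_i\hat\xi_i\langle\alpha_2,X_i\rangle$, and let $\tilde O_p$ denote $O_p$ up to a power of $\log n$.

**LEMMA 1** *Assume (C1) and (C3), and also (C5) if the components are estimated. Uniformly in $\alpha_2$,*

$$|\hat a|=1+o_p(1),\quad \max_i|\hat a^T\hat\xi_i|=\tilde O_p(1),\quad \max_i|\hat\xi_i|^2=\tilde O_p(p),\quad \Big|\sum_i\hat\xi_i\Big|^2=O_p(np).$$

**THEOREM 4** *Assume (C1)–(C3) and (C5), and take $\eta=1/\log n$. The modified test has size tending to zero and, for every $\epsilon>0$, power tending to one uniformly over $\mathcal A\{(1+\epsilon)\rho_n\}$. In both statements $\alpha_1$ ranges over a bounded subset of $L^2$, and it need not lie in the span of the leading components.*

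**Remark:** Theorem 3 applies to tests that are given the true eigenfunctions. Under (C1)–(C5), therefore, the boundary is the same whether the eigenfunctions are known or estimated. This does not conflict with the variance inflation in Li et al. (2010), which concerns estimation of a fixed interaction.

## 5 Explicit Forms of the Boundary

By (4), $L$ is known explicitly up to a factor $1+o(1)$.

**COROLLARY 1** *Assume (C3).*

*(a) If $L=o(K_n)$, then*

$$\rho_n^2\sim(4s+1)R^2\left\{\frac{\sigma^4\,p\,\vartheta}{2\pi(2s+1)(4s+1)R^4n^2}\right\}^{2s/(4s+1)}, \tag{6}$$

*where $\vartheta>1$ solves $\vartheta-\vartheta^{-1}-2\log\vartheta=4L/p$. In particular, $p\vartheta\sim4L$ if $p=o(L)$, and $\vartheta\to1$ if $L=o(p)$.*

*(b) If $K_n=o(L)$, then $\rho_n^2\sim\sigma^2b/n$, where $b-p\log(1+b/p)=2L$.*

*(c) Assume (C1)–(C4) and*

$$d\log n=o\big[\min\{p,(n^2/p)^{1/(4s+1)}\}\big].$$

*Then (6) holds with $\vartheta=1$. Even when $\theta$ is known, no test has size tending to zero and power tending to one uniformly over $\mathcal A\{(1-\epsilon)\rho_n\}$.*

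For example, let $s=2$ and $p\asymp n^{1/5}$. An unknown index in any $o(n^{1/5}/\log n)$ covariates then gives the same threshold for consistent detection as one known covariate.

## 6 Conclusions

Formula (3) separates the interactions that can be detected uniformly with vanishing error from those against which no test is uniformly better than guessing. One test attains it for all relative sizes of $p$ and $d$ allowed by (C3), with a fixed basis or, under (C5), an estimated one.

We have not treated non-normal responses, dependence between $X$ and $Z$, or discretely observed curves. The search takes polynomial time for fixed $d$ but is exponential in $d$, so for growing $d$ our results describe a statistical limit rather than a computational one.

## Appendix: Proofs

By rescaling we take $\sigma=1$, except in A.7. Uniform statements are proved along arbitrary sequences of parameters, passing to subsequences when convenient. Coordinates with zero weight are deleted.

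We use the following comparison twice. Let $z\in\mathbb R$, $\zeta\in\mathbb R^p$ and $h\in\mathbb R^K$ be standard normal, independent of each other and of $G$. Consider the processes

$$u^TGc+z|u||c|\qquad\text{and}\qquad|c|\,\zeta^Tu+|u|\,h^Tc. \tag{A1}$$

They have equal variances. The covariance of the first exceeds that of the second by $(|u||u'|-u^Tu')(|c||c'|-c^Tc')\ge0$. By Slepian's inequality (see Gordon, 1985), after the same deterministic function is added to both, the supremum of the first is stochastically no larger than that of the second.

Write $H$ for the right side of (5). Elementary calculus gives

$$b=\min_{0<q<1}\frac{H+pg(q)}q,\qquad H\le\min\Big(\frac{b^2}{2p},\frac{b^2}{p+b}\Big), \tag{A2}$$

with the minimum attained at $q=b/(p+b)$. Also, $g(x)\ge x^2/2$ on $[0,1)$.

### A.1 Proof of Theorem 1

Put

$$\Xi=p+b,\quad q=b/\Xi,\quad\kappa=1-q=p/\Xi,\quad\Omega=\operatorname{diag}(\gamma_k/q),\quad W^{-1}=\Omega^{-1}+\kappa I.$$

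Then $T(\mathbf Y)\ge0$ is equivalent to $\lambda:=\lambda_{\max}(\mathbf YW\mathbf Y^T)\ge t:=\operatorname{tr}\Omega+\Xi$.

**Part (a).** For $\mathbf Y=G$,

$$\lambda/2=\max_{|u|=1,\,c}\{u^TGc-\tfrac12c^TW^{-1}c\}.$$

For each $c$ we have $E\exp\{q(z|c|-q|c|^2/2)\}=1$. Evaluating at the maximizer, which does not depend on $z$, and using $\kappa+q=1$, we get

$$Ee^{q\lambda/2}\le E\exp\Big[q\max_{|u|=1,\,c}\{u^TGc+z|c|-\tfrac12|c|^2-\tfrac12c^T\Omega^{-1}c\}\Big].$$

By (A1), this maximum is stochastically no larger than

$$\max_c\{|c||\zeta|-\tfrac12|c|^2+h^Tc-\tfrac12c^T\Omega^{-1}c\}\le\tfrac12|\zeta|^2+\tfrac12h^T\Omega h.$$

Hence

$$Ee^{q\lambda/2}\le(1-q)^{-p/2}\prod_k(1-\gamma_k)^{-1/2}.$$

Since $qt=\sum\gamma_k+b$, Markov's inequality and (5) give $P(\lambda\ge t)\le e^{-\ell}$.

**Part (b).** Let $V=x^T\Omega x$, $B^2=\operatorname{tr}\Omega^2$, $\bar w=\|\Omega\|$ and $r=\kappa B/\sqrt p$. We have $H\ge(1+4\tau)\sum\gamma_k^2/2$. The hypotheses and (A2) therefore give

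$$V\ge(1+\tau)\Xi\to\infty,\quad B^2\le2\Xi,\quad r^2\le\frac1{1+4\tau},\quad\bar w^2\lesssim\frac{B^2}K,\quad\bar w\operatorname{tr}\Omega\lesssim\Xi. \tag{A3}$$

Put $u_0=a$ and $h_0=\mathbf Y^Ta\sim N(x,I)$.

If $p$ is bounded, then $\kappa\to0$ and eventually $\bar w\le2$. Since $W\succeq\Omega-\kappa\Omega^2$,

$$\lambda\ge h_0^TWh_0\ge\operatorname{tr}\Omega+V\{1+o_p(1)\},$$

which proves the claim. Assume from now on that $p\to\infty$, and fix an integer $j_0$.

*Construction.* Suppose that $u_0,\dots,u_j$ and $h_0,\dots,h_j$ have been defined. Let $e_0,\dots,e_j$ be the Gram–Schmidt orthonormalization of $\Omega h_0,\dots,\Omega h_j$. Write the component of $Ge_j$ orthogonal to $u_0,\dots,u_j$ as $\chi_ju_{j+1}$, with $\chi_j\geq0$ and $|u_{j+1}|=1$.

At each step, the part of $G$ not yet examined is conditionally standard normal. Hence $\chi_j^2\sim\chi^2_{p-j-1}$, and the component of $G^Tu_{j+1}$ orthogonal to $e_0,\dots,e_j$ is standard normal on that subspace. Complete it with independent normal coordinates to a vector $h_{j+1}\sim N(0,I_K)$, independent of the past. Because $u_{j+1}^TGe_i=0$ for $i<j$,

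$$\mathbf Y^Tu_{j+1}=h_{j+1}+\sqrt p\,e_j+O_p(1),\qquad0\le j\le j_0,$$

where the remainder is measured in Euclidean norm.

Put $B_0^2=B^2+|\Omega x|^2$ and $B_j=B$ for $j\ge1$. Since $\bar w=o(B)$, we have $\Omega h_j=B_j\{e_j+o_p(1)\}$. Define $\nu_0=1$ and $\nu_{j+1}=\kappa B_j\nu_j/\sqrt p$. Using (A3) and $|\Omega x|^2\le\bar wV$, we obtain

$$|\nu|^2\lesssim(1+\bar w)V/\Xi,\qquad\nu_{j_0+1}^2\lesssim r^{2j_0}(1+\bar w)V/\Xi,$$

with constants that do not depend on $j_0$. Let $\bar h=\sum_{j\le j_0}\nu_jh_j$ and $c=\Omega\bar h$. Then $c$ lies in the span of $e_0,\dots,e_{j_0}$, and

$$\kappa c/\sqrt p=\sum_{j\le j_0}\nu_{j+1}e_j+o_p(|\nu|).$$

*Evaluation.* Take $u=\sum_{j\le j_0+1}\nu'_ju_j$, with possibly random coefficients satisfying $\nu'_0=1$ and $|\nu'|=O_p(|\nu|)$. Put $\tilde h=\sum\nu'_jh_j$ and $\tilde e=\sum_{j\ge1}\nu'_je_{j-1}$. We have

$$\tilde h^T\Omega\tilde h=|\nu'|^2\operatorname{tr}\Omega+V+O_p(|\nu|^2B+|\nu||\Omega x|).$$

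By (A3) the remainder is $o_p(V)$, and so is $|\nu||c|$. Completing two squares yields

$$2u^T\mathbf Yc-c^TW^{-1}c-t|u|^2=V-\Xi-(\tilde h-\bar h)^T\Omega(\tilde h-\bar h)-\Xi\,|\tilde e-\kappa c/\sqrt p|^2+o_p(V). \tag{A4}$$

There are two cases.

- If $\bar w\le1$, take $\nu'=(\nu_0,\dots,\nu_{j_0},0)$. The first square vanishes, and the second is $\Xi\{\nu_{j_0+1}+o_p(|\nu|)\}^2$.
- If $\bar w>1$, take $\nu'_{j+1}=\kappa e_j^Tc/\sqrt p$. The second square vanishes, and the first is $(\operatorname{tr}\Omega)\{\nu_{j_0+1}+o_p(|\nu|)\}^2$.

In both cases (A3) bounds the loss by $\{Cr^{2j_0}+o_p(1)\}V$. Since $V-\Xi\ge\tau V/(1+\tau)$, a large fixed $j_0$ makes (A4) positive with probability tending to one. The left side of (A4) is at most $u^T\mathbf YW\mathbf Y^Tu-t|u|^2$, so $\lambda>t$ on that event. ∎

### A.2 The Extremal Problem

Let $\mathcal O(K,q,A)$ be the expression in (3) with $(d-1)\log K$ replaced by $L$.

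**LEMMA 2** *Under (C3), relation (4) holds and $\inf\mathcal O\sim\rho_n^2$. Moreover, for each $\tau\in(0,1)$ and all large $n$:*

*(a) Some point with $K\asymp K_n$ has $\mathcal O\le(1+\tau)\rho_n^2$.*

*(b) There are $v_k\ge0$, supported on $k\asymp K_n$ and constant on each of a bounded number of blocks of length $\asymp K_n$, such that*

$$(1-\tau)n\rho_n^2\le\sum v_k\le2n\rho_n^2,\qquad\sum(\pi k)^{2s}v_k\le(1+\tau)nR^2,$$

$$\sum_kg(-Qv_k)\le2L+pg(Q)\quad\text{for all }0\le Q<1. \tag{A5}$$

*Proof.* For any $L'>0$,

$$\inf_{q,A}\frac{2L'+pg(q)+KJ_s(A)}{qA}\asymp\{(L'+p)(L'+K)\}^{1/2}.$$

For the lower bound, the numerator is at least a multiple of $(L'+p)q^2+(L'+K)A^2$. For the upper bound, take $4q^2=L'/(L'+p)$ and $4A^2=L'/(L'+K)$. Minimizing over $K$ gives (4), and also $\inf\mathcal O\asymp\rho_n^2$. In particular, for some $c>0$,

$$\rho_n^2\lesssim n^{-3/4}\log n,\qquad n^c\lesssim K_n\lesssim n^{2/9},\qquad pK_n\lesssim n^{4/9}. \tag{A6}$$

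Near-minimizers of either problem have $K\gtrsim K_n$, so $\rho_n^2\ge\{1-o(1)\}\inf\mathcal O$. Replacing $K$ by $\min(K,CK_n)$ increases $\mathcal O$ by at most $R^2(\pi C)^{-2s}\rho_n^2$. For $K\asymp K_n$, the two objectives have ratio tending to one. This proves $\inf\mathcal O\sim\rho_n^2$ and (a).

For (b), note that $\mathcal O$ diverges as $q\to0$, $q\to1$, $A\to0$, $K\to0$ or $K\to\infty$, and that $J_s'(A)\to\infty$ as $A\to1$. It therefore has an interior minimizer $(K,q,A)$. For real $0<k<K$, define

$$\gamma(k)=A\{1-(k/K)^{2s}\},\qquad v(k)=\frac{\gamma(k)}{q\{1-\gamma(k)\}},$$

and set both equal to zero for $k\ge K$. Stationarity in $q$ and in $A$ gives

$$2L+pg(q)+KJ_s(A)=\frac{pq^2}{1-q}=\int\frac{\gamma^2}{1-\gamma}\,dk. \tag{A7}$$

Integration by parts gives $KJ_s(A)=2sqA\int(k/K)^{2s}v\,dk$. Stationarity in $K$ then says that $\int(\pi k)^{2s}v\,dk=nR^2$. Together with (A7), this yields $\int v\,dk=n\min\mathcal O$.

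Since $g(-qv)=\gamma^2/(1-\gamma)-g(\gamma)$, the function $Q\mapsto\int g(-Qv)\,dk-pg(Q)$ equals $2L$ at $Q=q$. Its derivative is

$$Q\Big\{\int\frac{v^2}{1+Qv}\,dk-\frac p{1-Q}\Big\}.$$

The term in braces is decreasing and, by (A7), vanishes at $q$. Thus the integral form of (A5) holds.

To discretize, split $(0,\infty)$ into blocks of length $\lceil\delta K_n\rceil$ and discard those beyond $CK_n$. Assign the average of $v$ on each remaining block to the integers in the next block. Jensen's inequality preserves (A5). The discarded mass is at most $R^2(\pi C)^{-2s}n\rho_n^2$. By Minkowski's inequality,

$$\Big\{n^{-1}\sum(\pi k)^{2s}v_k\Big\}^{1/(2s)}\le R^{1/s}+2\pi\delta+o(1).$$

Take $C$ large and $\delta$ small. ∎

### A.3 Proof of Lemma 1

We use the following result of Koltchinskii and Lounici (2017). If a centered random element is sub-Gaussian in the sense of (C1), and its covariance has norm of order one and trace $O(p)$ with $p\le n$, then its sample covariance has error $O_p(\sqrt{p/n})$ in operator norm.

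For a fixed basis, apply this to the population-standardized scores. Since $\hat a^T\hat\xi_i=\langle\alpha_2,X_i\rangle$, all four claims follow from sub-Gaussian tail bounds.

For estimated components, let $\Gamma_*=\Gamma+\omega_pI$. By (C5), $\operatorname{tr}(\Gamma\Gamma_*^{-1})\lesssim p$, so

$$\delta:=\|\Gamma_*^{-1/2}(\hat\Gamma-\Gamma)\Gamma_*^{-1/2}\|=O_p(\sqrt{p/n})=o_p(1/p).$$

It follows that $\hat\omega_p\ge(1-2\delta)\omega_p$ and $\hat\omega_{p+1}\le\omega_{p+1}+2\delta\omega_p$, and that $\Gamma_*\preceq2(\hat\Gamma+\omega_pI)$ with probability tending to one. Hence the standardized score vector of any curve $x$ has length at most $C\|\Gamma_*^{-1/2}x\|$. This gives the last two claims.

Let $\hat\Pi$ project onto the orthogonal complement of $\hat\psi_1,\dots,\hat\psi_p$. Let $\Gamma_p=\sum_{j\le p}\omega_j\psi_j\otimes\psi_j$, with negative powers taken on its range, and put $M=\hat\Pi\Gamma_p^{-1/2}$. Then

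$$M=\hat\Gamma\hat\Pi M\Gamma_p^{-1}-\hat\Pi(\hat\Gamma-\Gamma)\Gamma_p^{-3/2}.$$

We have $\|\hat\Pi\Gamma_*^{1/2}\|\lesssim\omega_p^{1/2}$ and $\|\Gamma_*^{1/2}\Gamma_p^{-3/2}\|\lesssim\omega_p^{-1}$. Therefore

$$(1-\hat\omega_{p+1}/\omega_p)\|M\|\lesssim\delta\omega_p^{-1/2}.$$

The spacing condition now gives $\|\Gamma_*^{1/2}\hat\Pi\alpha_2\|\lesssim p\delta$.

Finally, $\hat a^T\hat\xi_i=\langle\alpha_2,X_i\rangle-\langle\hat\Pi\alpha_2,X_i\rangle$. The last term has sample mean square $O_p(p^2\delta^2)=o_p(1)$ and maximum $\tilde O_p(p^2/\sqrt n)=\tilde O_p(1)$. This gives the first two claims. ∎

### A.4 Proofs of Theorems 2 and 4

**Level.** Under $H_0$ and given the design, each $O^Ty$ is standard normal. Outside an event of probability $\eta/2$ we have $\bar\sigma\ge1$, and shrinking a matrix by a scalar cannot increase $T$. Theorem 1(a) and a union bound account for the other $\eta/2$.

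**Choice of tuning.** Let $\Delta\ge(1+\epsilon)\rho_n$, and fix a grid value $\tau$ that is small relative to $\epsilon$. Take $(K^*,q^*,A^*)$ from Lemma 2(a); necessarily $nA^*\to\infty$. Choose grid points with $K\sim K^*$, $s\le s'\to s$, and $A\sim A^*$ with $A\le A^*s/s'$.

Since $1-y^{2s'}\le(s'/s)(1-y^{2s})$ on $[0,1]$, we have $\sum g(\gamma_k)\le KJ_s(A^*)$. Also $\log(2N_0N_K/\eta)\le\{1+o(1)\}L$. By (A2),

$$\frac b{nA}\le(1+4\tau)\{(1+\tau)\rho_n^2-R^2(\pi K)^{-2s}\}+o(\rho_n^2). \tag{A8}$$

**Error from the net.** Let $\theta'$ be a net point nearest to $\theta$. Put $U=F_\theta(\theta^TZ)$, $U'=F_{\theta'}(\theta'^TZ)$ and $\bar S=\sum S_k\phi_k$. Both $U$ and $U'$ are uniform. By (C2), $|U-U'|\le\delta_0:=C/(K\log n)$ outside an event of probability $n^{-10}$.

Split $\bar S$ at frequency $K\sqrt{\log n}$. The high-frequency part has norm $o(\rho_n)$. The low-frequency part $S_{\rm lo}$ is bounded, and on the good event

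$$\{S_{\rm lo}(U)-S_{\rm lo}(U')\}^2\le\delta_0\int_{|t-U|\le\delta_0}S_{\rm lo}'(t)^2\,dt.$$

The right side has mean $O(\delta_0^2K^2\Delta^2\log n)=o(\Delta^2)$. Thus $E\{\bar S(U)-\bar S(U')\}^2=o(\Delta^2)$.

Put $x_k=\sqrt n\,E\{\bar S(U)\phi_k(U')\}$ for $k\le K$. Bessel's inequality, (2) and (A8) give, for small enough $\tau$,

$$\sum\gamma_kx_k^2\ge nA\{\Delta^2-R^2(\pi K)^{-2s}-o(\Delta^2)\}\ge(1+2\tau)b. \tag{A9}$$

**Reduction to a rank one matrix.** Let $D=pK$ and $\mu=\operatorname{vec}(\hat ax^T)$, and let $f\in\mathbb R^n$ be the vector of interaction terms. We claim that

$$|O^Tf-\mu|^2=\tilde O_p\{(D+K^3)\Delta^2\}. \tag{A10}$$

Let $\Phi_0$ be $\Phi$ with $U_i'$ in place of $\hat U_i$. Since $\max_i|\hat U_i-U_i'|=O_p(n^{-1/2})$ and $\sum\hat\xi_i\hat\xi_i^T=nI$, we have $\|\Phi-\Phi_0\|^2=O_p(K^3)$ in operator norm.

Put $f^*=\Phi_0\mu/\sqrt n$. Both $f$ and $f^*$ have entries of the form $l_i\,\varphi(Z_i)$. Here $E\varphi=0$, $E\varphi^2\le\Delta^2$, and $\sup|\varphi|$ is at most a power of $n$. The $l_i$ depend only on the curves, and Lemma 1 gives $\max|l_i|=\tilde O_p(1)$ and $(\sum l_i)^2=O_p(np)$.

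Condition on the curves. Then $\Phi_0^T\Phi_0/n$ has mean $I$, and both $\Phi_0^Tf/\sqrt n$ and $\Phi_0^Tf^*/\sqrt n$ have mean $\mu$. Computing variances gives, for $\mathbf v=f$ or $f^*$,

$$\|\Phi_0^T\Phi_0/n-I\|_F^2=\tilde O_p(D^2/n),\qquad|\Phi_0^T\mathbf v/\sqrt n-\mu|^2=\tilde O_p(D\Delta^2).$$

Next, let $\mathsf P_X$ project onto the constant and the score columns used in $\mathsf P$. Its rank is at most $\lceil n^{1/2}\log n\rceil+1$. Let $\mathbf Z$ be the covariate matrix. By (C2), $\mathbf Z^T\mathbf Z\succeq cnI$ with probability tending to one, while $\|\mathsf P_X\mathbf Z\|_F^2=\tilde O_p(d\sqrt n)=o_p(n)$. The two subspaces are therefore asymptotically orthogonal, and for all vectors $\mathbf v$,

$$|\mathsf P\mathbf v|^2\lesssim|\mathsf P_X\mathbf v|^2+|\mathbf Z^T\mathbf v|^2/n.$$

For entries $l_i\varphi(Z_i)$, the conditional means of the two terms on the right are at most

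$$E\varphi^2\sum_i(\mathsf P_X)_{ii}l_i^2\qquad\text{and}\qquad\frac1n\Big\{\Big(\sum l_i\Big)^2|E(Z\varphi)|^2+E(|Z|^2\varphi^2)\sum l_i^2\Big\}.$$

By (C2), $|E(Z\varphi)|^2\lesssim E\varphi^2$ and $E(|Z|^2\varphi^2)\lesssim d(\log n)^2E\varphi^2+n^{-10}$. Apply these bounds to $f$, to $f^*$ and, summing, to the columns of $\Phi_0$. This gives

$$|\mathsf Pf|^2+|\mathsf Pf^*|^2=\tilde O_p(\sqrt n\Delta^2),\qquad\|\mathsf P\Phi_0\|_F^2=\tilde O_p(\sqrt nD).$$

By (A6), the preceding bounds imply $\|\hat\Sigma-I\|=o_p(1)$. They also show that $\Phi^T(I-\mathsf P)f/\sqrt n$ and $\hat\Sigma\mu$ both differ from $\mu$ by the order stated in (A10). Finally,

$$O^Tf=\hat\Sigma^{-1/2}\Phi^T(I-\mathsf P)f/\sqrt n,\qquad|(\hat\Sigma^{-1/2}-I)\mu|\lesssim|(\hat\Sigma-I)\mu|,$$

and (A10) follows.

**Power when $\Delta^2\le n^{-7/10}$.** By (A6), the error in (A10) is $o_p(1)$. With probability tending to one, $\bar\sigma\le1+\delta_1$, where $\delta_1=n^{-1/2}\log n$. By monotonicity in scale, it suffices to consider $O^Ty/(1+\delta_1)$.

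Because $\delta_1\sqrt D\to0$ and $\delta_1|\mu|=o_p(1)$, the conditional law of this vector is within $o_p(1)$ of $N(\mu,I)$ in total variation. Theorem 1(b) now applies, by (A9) and $|\hat a|\to1$.

**Power when $\Delta^2>n^{-7/10}$.** Here $\bar\sigma=O_p(1)$. The error in (A10) and the operator norm of the noise matrix are both $o_p(\sqrt n\Delta)$. The largest root in $T$ is therefore at least of order $nA\Delta^2/(b+pA)$, and it is compared with a number no larger than $1+AK/b$.

By (A2), $b^2\gtrsim pKA^2$. Together with (A8) this gives

$$(b/A+p)(1+AK/b)\lesssim n\rho_n^2+p+K=o(n\Delta^2).$$

The test thus rejects with probability tending to one, which completes the proof of Theorem 2.

**Estimated components.** We have $E\sum_{j>k}\hat\omega_j\le\sum_{j>k}\omega_j\lesssim1/k$, so $\hat\omega_{m+1}=O_p(m^{-2})$. The part of the functional main effect that survives $I-\mathsf P$ has squared length at most $n\hat\omega_{m+1}\|\alpha_1\|^2=o_p(1)$.

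The test uses $y$ only through $(I-\mathsf P)y$. Setting $\alpha_1=0$ therefore changes its rejection probability by $o(1)$. The arguments above then apply without change and prove Theorem 4. ∎

### A.5 A Lower Bound in the Matrix Model

**LEMMA 3** *Fix $\tau\in(0,1)$ and take $v$ from Lemma 2(b). Let $P_0$ be the law of $G$, and $P_1$ the law of $ax^T+G$. Here $a$ is uniform on the unit sphere and, independently, $x_k=(1-\tau)v_k^{1/2}\epsilon_k$. For each $n$, the $\epsilon_k$ can be taken to be either independent random signs or independent standard normals so that*

$$P_0(\mathcal E_n)\le e^{-(1-\tau/4)L}\quad\Longrightarrow\quad P_1(\mathcal E_n)\to0. \tag{A11}$$

*If $L=o\{\min(p,K_n)\}$, the conclusion holds whenever $P_0(\mathcal E_n)\to0$.*

*Proof.* Write $v_k'=(1-\tau)^2v_k$ and $\Lambda=dP_1/dP_0$.

*Case 1: $(1-\tau)^2\sum v_k^2\le p$.* Use random signs and the sub-Gaussian second moment argument of Perry et al. (2018). With $(\tilde a,\tilde x)$ an independent copy of $(a,x)$,

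$$E_0\Lambda^2=Ee^{(a^T\tilde a)(x^T\tilde x)}\le Ee^{(x^T\tilde x)^2/(2p)}\le\Big(1-\sum v_k'^2/p\Big)^{-1/2}=O(1).$$

Hence $P_0(\mathcal E_n)\to0$ implies $P_1(\mathcal E_n)\to0$.

*Case 2: $(1-\tau)^2\sum v_k^2>p$.* Take $Q=(\tau/2)\min(1,1/\max v_k)$ in (A5). Use $g(-x)\ge x^2(1-x)/2$ and $g(Q)\le Q^2/\{2(1-Q)\}$ to obtain

$$L\gtrsim Q^2\sum v_k^2\gtrsim\min(p,K_n).$$

This case is thus excluded under the hypothesis of the last assertion. The bound also shows that $\log p=o(L)$.

Use normal $\epsilon_k$. With $W=\operatorname{diag}\{v_k'/(1+v_k')\}$ and $M=\mathbf YW\mathbf Y^T$,

$$\Lambda=\prod_k(1+v_k')^{-1/2}\int e^{u^TMu/2}\,du,$$

where $du$ is the uniform probability on the sphere.

We first bound $\lambda=\lambda_{\max}(M)$ under $P_1$. Condition on $a$ and on $h_0=\mathbf Y^Ta$, whose coordinates are independent $N(0,1+v_k')$. In the variational formula for $\lambda$, write $u=\sqrt Q\,a+u'$ with $u'\perp a$. Apply (A1) on $a^\perp$, restrict to $z\ge0$, and use

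$$2\sqrt{1-Q}\,|c||\zeta|\le(1-Q)|c|^2+|\zeta|^2.$$

It follows that the upper tail probabilities of $\lambda$ are at most twice those of

$$|\zeta|^2+\max_{0\le Q\le1}\sum_kv_k'\frac{(\sqrt Q\,h_{0k}+\sqrt{1-Q}\,h_k)^2}{1+Qv_k'},$$

where $h_k$ now denotes the $k$th coordinate of $h$. On a block of length $m_0$ where $v_k'$ is constant, the sum of the fractions is at most the largest eigenvalue of a $2\times2$ standard Wishart matrix. That eigenvalue is $m_0+O_p(\sqrt{m_0})$. Thus, with probability arbitrarily close to one for a large constant $C_0$,

$$\lambda\le\lambda^*:=p+\sum v_k'+2C_0(\sqrt p+|v|).$$

Now decompose $u$ in the integral along the top eigenvector of $M$. The squared coefficient $Q$ has the Beta$\{1/2,(p-1)/2\}$ law, with $Q=1$ if $p=1$. By interlacing, the remaining eigenvalues of $M$ are bounded by those of its compression $M'$ to $a^\perp$, which contains only noise. For a unit vector $u'\perp a$,

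$$Ee^{(1-Q)u'^TM'u'/2}=\prod_k\Big(\frac{1+v_k'}{1+Qv_k'}\Big)^{1/2}.$$

Consequently,

$$E_1(\Lambda;\lambda\le\lambda^*)\le E_Q\exp\Big\{\frac{pQ}2+\frac12\sum g(-Qv_k')+C_0Q(\sqrt p+|v|)\Big\}. \tag{A12}$$

Put $Q'=(1-\tau)Q$ and $L_Q=L+pg(Q')/2$. Convexity and (A5) give $\frac12\sum g(-Qv_k')\le(1-\tau)L_Q$. On each block, (A5) also gives $m_0\,g(-Q'v_k)\le2L_Q$, and hence

$$Q'v_k\sqrt{m_0}\lesssim\sqrt{L_Q}+L_Q/\sqrt{m_0}.$$

Thus $Q|v|=o(L_Q)$ uniformly in $Q$. The exponent in (A12) is then at most $(1-\tau/2)L+\Theta(Q)$, where

$$\Theta(Q)=pQ/2+(1-\tau/2)pg(Q')/2+C_0Q\sqrt p.$$

The derivative of $\Theta$ is $O(p)$ on $[0,1]$. For $t=0,1/p,\dots,(p-1)/p$, we have

$$P(Q\ge t)\le(1-t)^{(p-1)/2}\le\sqrt p\,e^{-p\{t+g(t)\}/2},$$

$$\Theta(t)-p\{t+g(t)\}/2\le-\tau pt^2/8+C_0t\sqrt p=O(1).$$

Summing over the $p$ intervals gives $Ee^{\Theta(Q)}\lesssim p^{3/2}=e^{o(L)}$. By Markov's inequality, $P_1\{\Lambda>e^{(1-\tau/3)L}\}\to0$. Now (A11) follows from

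$$P_1(\mathcal E_n)\le P_1\{\Lambda>e^{(1-\tau/3)L}\}+e^{(1-\tau/3)L}P_0(\mathcal E_n).\qquad∎$$

### A.6 Proof of Theorem 3

Set the main effects to zero, and fix $\tau$ small relative to $\epsilon$.

**The prior.** Draw $(a,x)$ as in Lemma 3. Choose $\alpha_2$ so that $\langle\alpha_2,X\rangle=a^T\xi^\circ$, where $\xi^\circ$ is the population-standardized score vector. Take $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi^2\ge1-\tau$, and put

$$\tilde S=n^{-1/2}\chi\sum_kx_k\phi_k.$$

Let $K'$ be twice the largest frequency in the support of $v$, and let $\bar S$ be the projection of $\tilde S$ on $\phi_1,\dots,\phi_{K'}$. Its coefficient vector is $n^{-1/2}M_\chi x$, where $M_\chi=(\int\chi\phi_j\phi_k)_{j,k\le K'}$. This matrix is a contraction whose entries decay faster than any power of $|j-k|$. For a direction $\theta$, the link is $S=\bar S\circ F_\theta$.

With prior probability tending to one,

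$$\|\bar S-\tilde S\|_\infty\le n^{-10},\qquad\|\bar S\|_\infty\le\rho_n\log n,\qquad\Delta\ge(1-\epsilon)\rho_n,\qquad\text{and (2) holds}. \tag{A13}$$

The first bound follows from the rapid decay of the coefficients of $\chi$, since all frequencies of $x$ are of order $K_n$. The second follows from sub-Gaussian tail bounds on a polynomially fine grid. For the third, $\|\tilde S\|_2^2$ has mean $(1-\tau)^2\{\int\chi^2+o(1)\}\sum v_k/n$ and variance $O(\rho_n^4/K_n)$.

For the fourth, let $\mathcal D=\operatorname{diag}\{(\pi k)^s\}$. Bounding row and column sums gives $\|\mathcal DM_\chi-M_\chi\mathcal D\|=O(K_n^{s-1})$. Hence $|\mathcal DM_\chi x|\le|\mathcal Dx|+o_p(\sqrt n)$, while $|\mathcal Dx|^2\le(1-\tau)nR^2+o_p(n)$.

Condition the prior on (A13). Let $P_\theta$ be the resulting mixture law of the regression data, and $\Lambda_\theta$ its density with respect to the null law.

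**One direction.** Let $\Phi_\theta$ have entries $\xi_{ij}^\circ\phi_k\{F_\theta(\theta^TZ_i)\}$ for $k\le K'$, and take a polar decomposition $\Phi_\theta/\sqrt n=O_\theta\Sigma_\theta^{1/2}$. The response has conditional mean $O_\theta\Sigma_\theta^{1/2}\mu$, where $\mu=\operatorname{vec}\{a(M_\chi x)^T\}$. By (C1) and (A6),

$$E|(\Sigma_\theta^{1/2}-I)\mu|^2\le E|(\Sigma_\theta-I)\mu|^2\lesssim pK_n\rho_n^2\to0.$$

Replacing the mean by $O_\theta\mu$, and removing the conditioning on (A13), therefore changes $P_\theta$ by $o(1)$ in total variation, uniformly in $\theta$.

The modified data can be simulated from $ax^T+G$. Multiply on the right by $M_\chi$, and add independent normal noise to restore the identity covariance. Then draw the design, embed the result by $O_\theta$, and add normal noise on the orthogonal complement. Applied to $G$, the same operation produces the null law exactly.

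Hence (A11) holds with $P_\theta$ in place of $P_1$. The event $\{\Lambda_\theta>M_n\}$, with $M_n=e^{(1-\tau/4)L}$, has null probability at most $1/M_n$. It follows that

$$\sup_\theta P_\theta(\Lambda_\theta>M_n)\to0. \tag{A14}$$

**Two directions.** Put $\delta_n=K_n^{-(1-\tau/8)}$. There is a set of $N\ge(c/\delta_n)^{d-1}$ unit vectors with $|\theta\pm\theta'|\ge\delta_n$ for all distinct members. Then $M_n/N\to0$.

For such a pair, write $\theta=r\theta'+\delta\theta''$, with $\theta''$ a unit vector orthogonal to $\theta'$ and $\delta\gtrsim\delta_n$. By (C4), the joint density of $(\theta^TZ,\theta'^TZ)$ has $j$th derivative $O(\delta_n^{-j-1})$ in its first argument. By (C2), the functions $\chi\circ F_\theta$ are supported in a fixed compact interval. On that interval, $F_\theta'$ is bounded below and has bounded derivatives.

Integrating by parts $j$ times gives, for $k,k'\asymp K_n$,

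$$E\big[(\chi\phi_k)\{F_\theta(\theta^TZ)\}\,(\chi\phi_{k'})\{F_{\theta'}(\theta'^TZ)\}\big]=O\{\delta_n^{-1}(K_n\delta_n)^{-j}\}.$$

Since $j$ is arbitrary, this is smaller than any power of $1/n$.

Let $f$ and $f'$ be interaction terms from the conditioned priors at $\theta$ and $\theta'$. Independence of $X$ and $Z$ now gives $|E(ff')|=O(n^{-2})$. Using $e^x\le1+x+x^2e^{|x|}$, together with (A13), (C1) and (A6), we obtain

$$E_0(\Lambda_\theta\Lambda_{\theta'})\le\sup_{f,f'}(Ee^{ff'})^n\le(1+Cn^{-2}+C\rho_n^4\log^4n)^n=1+o(1).$$

**Averaging.** Let $\bar\Lambda=N^{-1}\sum_\theta\Lambda_\theta1(\Lambda_\theta\le M_n)$. By (A14), $E_0\bar\Lambda\to1$. By the last display, $E_0\bar\Lambda^2\le M_n/N+1+o(1)$. Thus $\bar\Lambda\to1$ in $L^1$, and by (A14) so does $N^{-1}\sum_\theta\Lambda_\theta$.

A mixture of alternatives in $\mathcal A\{(1-\epsilon)\rho_n\}$ therefore approaches the null law in total variation, which proves the theorem. ∎

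### A.7 Proof of Corollary 1

By Lemma 2 we may work with $\mathcal O$.

**(a)** Put $c_s=\int_0^1(1-y^{2s})^2dy=8s^2/\{(2s+1)(4s+1)\}$. Then $J_s(A)\ge c_sA^2/2$, with asymptotic equality as $A\to0$. Substitute this lower bound and minimize over all $A>0$. The minimizer satisfies $A^2=2\{2L+pg(q)\}/(c_sK)$.

The function $\vartheta q^2/2-g(q)$ is maximized at $q=1-1/\vartheta$, where it equals $2L/p$. Hence

$$\min_q\frac{4L+2pg(q)}{q^2}=p\vartheta,$$

and therefore

$$\inf\mathcal O\ge\min_K\{R^2(\pi K)^{-2s}+\sigma^2(c_sKp\vartheta)^{1/2}/n\}.$$

This minimum is the right side of (6), and its minimizer satisfies $K\gtrsim K_n\gg L$.

The bound is asymptotically attained if a nearly optimal $q$ has $L+pg(q)=o(K)$, since then $A\to0$. If $p=O(L)$, the optimal $q$ has this property. If $L=o(p)$, take $q\to0$ with $L\ll pq^2\ll K$.

**(b)** Dropping the terms that involve $K$, and using $A<1$ and (A2), gives $\inf\mathcal O\ge\sigma^2b/n$. For the reverse bound, take $K_n\ll K\ll L$ and $A\to1$, and note that $J_s(1)<\infty$.

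**(c)** By (4), the hypothesis implies $L=o\{\min(p,K_n)\}$, so (a) applies with $\vartheta\to1$. The last assertion of Lemma 3 transfers to $P_\theta$ by the one-direction argument in A.6. For any single $\theta$, every test whose size tends to zero therefore has $P_\theta$-probability of rejection tending to zero. ∎
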